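# How accurate can macroscopic equations for slowly driven noisy neuronal populations be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Galtier and Touboul reduced slowly driven networks of noisy neurons with linear synapses to equations made of a linear part and an effective non-linearity. We ask how accurate a smooth, stable equation with $n$ variables per population can be, for inputs of finite amplitude and small speed $\epsilon$. We show that every smooth family of stable irreducible filters of degree $n$ with the correct static gain extends to an $n$-variable equation reproducing all the nonlinear terms of the slow expansion through $\epsilon^{2n}$. We deduce that the best possible error is exactly of order $\epsilon^{2n}$ in two cases. The first is that of scalar neurons with a confining, non-affine drift. The second is that of McKean, FitzHugh-Nagumo and Hodgkin-Huxley neurons whose mean voltage is averaged over a long enough window or read with a long enough delay. Both results hold at every positive noise level, on compact input ranges avoiding a discrete set. In contrast, for these three neurons, no stable choice of the linear part brings the error of the Galtier-Touboul equation below order $\epsilon$.

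## Author Summary

A macroscopic model replaces many neurons by a few variables. When the input varies over a wide range, the population responds not only to its speed and acceleration, but also to their powers and products. One might expect these many effects to require many variables. We show that, for slow inputs and under explicit non-degeneracy and stability conditions, they require none beyond those needed for small inputs. Each variable then gains two orders of accuracy. We also identify what limits equations built from a fixed linear filter and a static non-linearity: the population lags behind its input by an amount that depends on the input.

## Introduction

Since the work of Wilson and Cowan [1], the activity of large neuronal populations has been modeled by a few differential equations. Such equations can be obtained by averaging when synapses are slow [2], and are exact for some special neurons [3]. For noisy excitable neurons with linear synapses, Galtier and Touboul [4] proposed the equation
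$$\dot\nu=L(\nu)+\tilde S(g*x).\tag{1}$$
Here $x$ is the total input current, $g$ a time window, $\nu$ the window-averaged mean voltage, $\tilde S$ the effective non-linearity, and $L$ a linear functional that may have memory. Their simulations were less successful for Hodgkin-Huxley neurons than for McKean and FitzHugh-Nagumo neurons. They attributed this to their choice of $L$ and suggested looking for a better one.

Their derivation assumes slow inputs, which suggests a way to compare reductions. Take $x(t)=u(\epsilon t)$, and say that a reduction has order $k$ if its error is $O(\epsilon^k)$. What order can the best $L$ achieve? What order can *any* equation with $n$ variables achieve?

Input-dependent time constants and spectral truncations are known to give good models with few variables [5–7], whose accuracy has mostly been assessed by simulation. For linear systems, Padé approximation gives order $2n$ with $n$ variables when the approximant is stable [8]. For nonlinear systems, order $n$ is elementary: a chain of $n$ filters encodes $n$ Taylor coefficients of the input, and a read-out applies the truncated slow expansion. This is the slow-input form of Astolfi's moment matching [9]. Two-sided [10] and power-series [11] versions of that method match moments at prescribed signal generators. We know of no result giving the optimal order for a nonlinear system over a whole range of slow inputs.

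The difficulty is that the coefficient of $\epsilon^j$ in the response contains one function of $x$ for each partition of $j$. Order ten requires matching 97 functions, of which only ten come from the static and linear responses. We show that the others never require additional variables, provided the linear approximant is stable and non-degenerate. Five variables then suffice for order ten.

The Material and Methods section introduces the models and establishes their slow expansions. The Results section gives the construction (Theorem 1) and a criterion for the optimal order (Theorem 2). It verifies the criterion for scalar neurons (Theorem 3) and, with long windows or delays, for the three neurons of [4] (Theorem 4). It then shows that no stable linear part takes (1) beyond order one (Theorem 5), and treats networks. The appendices contain the estimates specific to each neuron.

## Material and Methods

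### Neurons and networks

With linear synapses, all the inputs to a population add up to a single current $x(t)$. In the mean-field limit, each neuron $X=(v,Z)$ obeys
$$dv=\big(F(v,Z)+x(t)\big)dt+\sigma\,dW,\qquad dZ=G(v,Z)\,dt.\tag{2}$$
Throughout, $\sigma>0$ is fixed and arbitrary. We consider the following models, the last three with the parameters of [4]. The letters $c,C$ denote positive constants that may change from line to line.

**Scalar neurons.** There is no variable $Z$, and $F=f(v)$ is locally Lipschitz with $vf(v)\le C-cv^2$.

**The McKean and FitzHugh-Nagumo models.** Here $Z=w$, $F=f(v)-w$ and $G=\epsilon_w(v-aw+b)$. For McKean, $f(v)=-v+\frac32\max(-1,\min(1,v))$ and $(\epsilon_w,a,b)=(0.1,1,0.8)$. For FitzHugh-Nagumo, $f(v)=v-v^3/3$ and $(\epsilon_w,a,b)=(0.08,0.8,0.7)$.

**The Hodgkin-Huxley model.** The gates are $Z\in[0,1]^3$, the capacitance is one, and
$$F=-g_KZ_1^4(v-E_K)-g_{Na}Z_2^3Z_3(v-E_{Na})-g_L(v-E_L),\qquad G_i=\alpha_i(v)(1-Z_i)-\beta_i(v)Z_i,$$
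with $(g_K,g_{Na},g_L)=(36,120,0.3)$. We use the following properties of the classical rates:

- They are smooth and positive, with bounded logarithmic derivatives, and $\alpha_i'\beta_i'<0$.
- The sums $\gamma_i=\alpha_i+\beta_i$ are bounded away from zero. They are distinct at $v=0$ (about $0.18$, $4.2$ and $0.12$).
- The vector $(\alpha_i/\gamma_i)_i$ tends exponentially fast to $(1,1,0)$ as $v\to+\infty$, and to $(0,0,1)$ as $v\to-\infty$.

Let $V=1+v^2$, adding $w^2/\epsilon_w$ when $w$ is present. Appendix A shows that for each constant input $x$ there is a unique stationary law $\pi_x$, and that
$$\sup_{t\le1}\mathbb E_XV(X_t)^2\le CV(X)^2,\qquad \sup_{|\varphi|\le V}|\mathbb E_X\varphi(X_t)-\pi_x(\varphi)|\le Ce^{-ct}V(X).\tag{3}$$
We write $M(x)=\pi_x(v)$ for the stationary mean voltage. The effective non-linearity of [4] is a constant multiple of $M$.

### Macroscopic activity and macroscopic equations

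Let $K$ be a compact interval with non-empty interior. A *profile* is a smooth function $u:\mathbb R\to K$ with bounded derivatives, constant on $(-\infty,0]$. The input is $x(t)=u(\epsilon t)$, and the population is stationary for $t\le0$.

A *window* is a probability measure $g$ on $\mathbb R$ with an exponential moment. Put $\hat g(s)=\int e^{-st}g(dt)$. As in [4], the macroscopic activity is
$$\nu=g*m,\qquad m(t)=\mathbb E\,v_t.$$
The choice $g=\delta_0$ gives the mean voltage itself.

An *$n$-variable equation* on $K$ is a system
$$\dot\xi=\Phi(\xi,x(t)),\qquad \tilde\nu=H(\xi),\qquad \xi\in\mathbb R^n,\tag{4}$$
where $\Phi$ and $H$ are smooth. We require a smooth branch of equilibria $\bar\xi(x)$, $x\in K$, whose Jacobian $A(x)$ has all its eigenvalues in $\{\operatorname{Re}s<0\}$. The system rests at $\bar\xi(u(0))$ for $t\le0$. It has *order* $k$ if $\sup_t|\nu-\tilde\nu|=O(\epsilon^k)$ for every profile.

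A small perturbation $y$ of a constant input $x$ changes $m(t)$, to first order, by $\int_0^\infty R_x(t')y(t-t')dt'$. The existence and decay of this kernel are shown below. We set
$$\chi_x(s)=\int_0^\infty e^{-st}R_x(t)\,dt,\qquad \hat g(s)\chi_x(s)=\sum_{j\ge0}c_j(x)s^j.\tag{5}$$

### Slow expansions

We use formal series in variables $x_1,x_2,\dots$, which stand for the derivatives of the input. Their coefficients are smooth functions of $x$. The monomial $x_{j_1}\cdots x_{j_d}$ has *degree* $d$ and *weight* $j_1+\dots+j_d$. Time differentiation becomes
$$D=x_1\partial_x+D_0,\qquad D_0=\sum_{j\ge1}x_{j+1}\frac{\partial}{\partial x_j}.$$
Both parts of $D$ raise the weight by one. The first raises the degree by one, whereas $D_0$ preserves the degree and commutes with functions of $x$.

We say that a series is the *expansion* of a signal if, for every $k$, its terms of weight less than $k$ approximate the signal within $O(\epsilon^k)$ when evaluated at $x=u(\epsilon t)$, $x_j=\epsilon^ju^{(j)}(\epsilon t)$. The estimate must be uniform in $t$ and depend on $u$ only through bounds on its derivatives.

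**Lemma 1.** *The activity $\nu$ has an expansion whose coefficients are real-analytic on $\mathbb R$. Its terms of degree at most one are $M(x)+\sum_{j\ge1}c_j(x)x_j$, and $c_0=M'$.*

*Moreover, let two inputs take values in $K$, equal the same constant for $t\le0$, and have small enough Lipschitz constants. Then*
$$|m[x](t)-m[\tilde x](t)|\le C\sup_{t'\le t}|x(t')-\tilde x(t')|.\tag{6}$$

*Proof.* Let $\mathcal M$ be the space of signed measures with norm $\int V\,d|\mu|$, and $\mathcal M_0$ its subspace of measures of zero mass. Let $\mathcal P[y]$ evolve a measure for unit time under the input $y\in L^2(0,1)$. By the Cameron-Martin formula,
$$(\mathcal P[y]\mu)(\varphi)=\int\mu(dX)\,\mathbb E^0_X\Big[\varphi(X_1)\exp\Big(\frac1\sigma\int_0^1y\,dW-\frac{\|y\|^2}{2\sigma^2}\Big)\Big],$$
where $\mathbb E^0$ refers to zero input. The part of the exponential that is homogeneous of degree $j$ in $y$ has $L^2$ norm $\|y/\sigma\|^j/\sqrt{j!}$. By Cauchy-Schwarz and (3), the map $y\mapsto\mathcal P[y]$ is therefore analytic in operator norm.

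For constant $x$, (3) shows that $\mathcal P[x]$ has spectral radius less than one on $\mathcal M_0$. Hence $(1-\mathcal P[x])^{-1}$ is analytic in $x$ on this space, and so is
$$\pi_x=\pi_0+(1-\mathcal P[x])^{-1}(\mathcal P[x]-1)\pi_0.$$
By compactness, one integer $p$ gives $\|\mathcal P[x]^p\|_{\mathcal M_0}\le1/3$ for all $x\in K$. Along an input with small Lipschitz constant, any $p$ consecutive steps thus contract $\mathcal M_0$ by a factor $1/2$.

The law of the neuron satisfies
$$\rho(t+1)=\mathcal P[x(t+\cdot)]\rho(t).\tag{7}$$
Applied to $\rho-\pi_0$, the contraction shows that $\rho$ is bounded. Applied to the difference of two solutions, it gives (6).

Substitute $x(t+t')=x+\sum_jx_jt'^j/j!$ in $\mathcal P$, and call $\mathcal P_i$ the part of weight $i$. For $i\ge1$ it takes values in $\mathcal M_0$. The formal version of (7) is $e^D\varrho=\sum_i\mathcal P_i\varrho$. It is solved weight by weight by
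$$\varrho_0=\pi_x,\qquad \varrho_j=(1-\mathcal P[x])^{-1}\sum_{i=1}^j\Big(\mathcal P_i-\frac{D^i}{i!}\Big)\varrho_{j-i}\in\mathcal M_0.$$
The sum over $j<k$ is exact for $t\le0$. By Taylor's formula it satisfies (7) up to an error $O(\epsilon^k)$ in $\mathcal M_0$. By contraction it stays within $O(\epsilon^k)$ of $\rho$. So $m$ has the expansion $\varrho(v)$, and Taylor's formula gives the expansion $\hat g(D)\varrho(v)$ for $\nu$.

It remains to identify the terms of degree one. The Riesz representation theorem defines $R_x$ through
$$\big(\mathcal P[x]^i\,\mathcal P'[x](y)\,\pi_x\big)(v)=\int_0^1R_x(i+1-t)\,y(t)\,dt.$$
Its $L^2$ norm on $[i,i+1]$ decays exponentially. Linearizing (7) shows that it is the response kernel. Summing over $i$ gives, for small $s$,
$$\chi_x(s)=\big((e^s-\mathcal P[x])^{-1}\mathcal P'[x](e^{s\,\cdot})\pi_x\big)(v).$$
Let $\varrho^{(1)}(s)$ be the degree-one part of $\varrho$, with $x_j$ replaced by $s^j$. The formal equation gives
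$$(e^s-1)\pi_x'+e^s\varrho^{(1)}=\mathcal P[x]\varrho^{(1)}+\mathcal P'[x](e^{s\,\cdot}-1)\pi_x.$$
Adding the identity $\pi_x'=\mathcal P[x]\pi_x'+\mathcal P'[x](1)\pi_x$ yields $M'(x)+\varrho^{(1)}(s)(v)=\chi_x(s)$. Applying $\hat g(D)$ multiplies this expression by $\hat g(s)$. ∎

**Lemma 2.** *The state of (4) has as its expansion the unique formal solution of $D\Xi=\Phi(\Xi,x)$ with weight-zero term $\bar\xi(x)$. The terms of degree at most one of $\tilde\nu$ are $H(\bar\xi)+\sum_{j\ge1}\tilde c_jx_j$, where*
$$\tilde c_j=H'(\bar\xi)A^{-j}\bar\xi'\qquad(j\ge0).\tag{8}$$
*The output $\tilde\nu$ also satisfies (6).*

*Proof.* At weight $j$, the equation determines $A\Xi_j$ from the lower weights. Its degree-one part is $(A-D_0)\Xi^{(1)}=\bar\xi'x_1$, so
$$\Xi^{(1)}=\sum_{j\ge1}A^{-j}\bar\xi'\,x_j.\tag{9}$$
The terms of weight less than $k$ solve (4) up to $O(\epsilon^k)$. Let $e$ be their difference from the true solution, and let $\Theta(x)>0$ solve $A^{\mathsf T}\Theta+\Theta A=-I$. As long as $e$ is small,
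$$\frac d{dt}\,e^{\mathsf T}\Theta e\le-\tfrac12|e|^2+C\epsilon^k|e|.$$
Hence $e=O(\epsilon^k)$ for all times.

With $k=1$, this argument keeps $\xi$ near $\bar\xi(x(t))$ for any input with small Lipschitz constant. The same quadratic form then makes the variational equation uniformly exponentially stable. Integrating it along the segment between two inputs gives (6). ∎

Any finite list of derivatives at an interior point of $K$ is realized by some profile. An equation therefore has order $k$ if and only if the expansions of $\nu$ and $\tilde\nu$ agree in all weights below $k$.

## Results

### Matching the nonlinear terms

Call a family of real rational functions $r_x=p_x/q_x$ *admissible of degree $n$* if the coefficients of $p_x$ and $q_x$ are smooth on $K$ and, for every $x\in K$:

- $q_x$ has degree $n$, with all its roots in $\{\operatorname{Re}s<0\}$;
- $p_x$ has degree less than $n$ and is coprime to $q_x$;
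- $r_x(0)=M'(x)$.

**Theorem 1.** *Consider any of the neurons above and any window. Let $r_x(s)=\sum_j\tilde c_j(x)s^j$ be admissible of degree $n$. There is an $n$-variable equation, polynomial in $\xi$ and with $\tilde\nu=\xi_n$, such that for every profile, uniformly in time,*
$$\nu-\tilde\nu=\sum_{j=1}^{2n}\epsilon^j\,(c_j-\tilde c_j)(u)\,u^{(j)}+O(\epsilon^{2n+1}).$$

Through order $\epsilon^{2n}$, the only error is thus that of the linear filters. The idea is that $n$ variables can both measure $n$ derivatives of the input and differentiate a signal up to $n-1$ times. The next lemma shows that these two operations produce every nonlinear term needed.

**Lemma 3.** *Every monomial of degree $d\ge2$ and weight $k\le2n$ can be written as*
$$\sum_{j=0}^{n-1}D_0^{\,j}\,Q_j(x_1,\dots,x_n),$$
*where each $Q_j$ is zero or homogeneous of degree $d$ and weight $k-j$.*

*Proof.* If no index exceeds $n$, take $Q_0$ to be the monomial. Otherwise write it as $x_{n+p}Q$ with $p\ge1$. Since $d\ge2$, the weight of $Q$ lies between $1$ and $n-p$. In particular $p\le n-1$. Leibniz's rule gives
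$$x_{n+p}\,Q=\sum_{i=0}^p(-1)^i\binom pi D_0^{\,p-i}\big(x_n\,D_0^{\,i}Q\big).$$
Each $D_0^{\,i}Q$ has weight at most $n$, so it involves only $x_1,\dots,x_n$. ∎

*Proof of Theorem 1.* We first realize the filters as the linearizations of one system, in the manner of Wang and Rugh [12]. Normalize $q_x=s^n+\sum_{j<n}q_js^j$ and write $p_x=\sum_{j<n}p_js^j$. Define the companion matrix $A(x)$ by
$$(Az)_{j+1}=z_j-q_jz_n\qquad(0\le j<n,\ z_0=0).$$
Multiplying row $j+1$ of $s-A$ by $s^j$ and summing gives
$$e_n^{\mathsf T}(s-A)^{-1}e_{j+1}=\frac{s^j}{q_x(s)}.\tag{10}$$
Set $\bar\xi_n=M$, and choose $\bar\xi_j$ with $\bar\xi_j'=q_jM'-p_j$ for $1\le j<n$. Since $p_0=q_0M'$, we have $-A\bar\xi'=(p_0,\dots,p_{n-1})^{\mathsf T}$.

We seek the equation in the form
$$\dot\xi=A(x)z+\sum_{d=2}^{2n}N_d(x,z),\qquad z=\xi-\bar\xi(x),\tag{11}$$
with $N_d$ homogeneous of degree $d$ in $z$. For any choice of the $N_d$, this is an $n$-variable equation. By (8) and (10), its static response is $M$ and its linear coefficients are the prescribed $\tilde c_j$.

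Since $p_x$ and $q_x$ are coprime, this realization of $r_x$ is minimal, hence controllable. The matrix $\mathcal C(x)=[A^{-1}\bar\xi',\dots,A^{-n}\bar\xi']$ is therefore invertible. By (9), the vector $Y=\mathcal C^{-1}\Xi^{(1)}$ satisfies
$$Y_i=x_i+(\text{linear terms of weight}>n),\qquad1\le i\le n.\tag{12}$$

We now choose $N_2,N_3,\dots,N_{2n}$ in turn, working degree by degree as in [11]. The part of degree $d\ge2$ of the formal equation for (11) is
$$(D_0-A)\,\Xi^{(d)}=N_d(x,\Xi^{(1)})+E_d.$$
Here $E_d$ collects $-x_1\partial_x\Xi^{(d-1)}$ and the degree-$d$ parts of $N_{d'}(x,\Xi-\bar\xi)$ for $d'<d$. By induction it depends only on the choices already made. Write the $(j+1)$-th component of $N_d(x,z)$ as $Q_j(x,\mathcal C^{-1}z)$. Then (10) gives
$$\Xi_n^{(d)}=q_x(D_0)^{-1}\sum_{j=0}^{n-1}D_0^{\,j}\,Q_j(x,Y)+(\text{a known series}).\tag{13}$$

As $q_x(0)\ne0$, the operator $q_x(D_0)$ is invertible on series of degree $d$ modulo weights above $2n$. We claim that the sum in (13) can be made equal to any such series. Indeed, Lemma 3 produces any monomial of weight $k\le2n$, and we may multiply it by any smooth function of $x$. By (12), replacing $(x_1,\dots,x_n)$ by $Y$ changes the result only in weights above $k$. Correcting successively the weights $d,d+1,\dots,2n$ proves the claim.

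We can thus choose $N_d$ so that $\Xi_n^{(d)}$ agrees with the degree-$d$ part of the expansion of $\nu$ through weight $2n$. Later choices do not affect this degree. Terms of degree above $2n$ have weight above $2n$. Lemmas 1 and 2 complete the proof. ∎

### The optimal order

Let $\Delta_n(x)=\det\big(c_{i+j}(x)\big)_{0\le i,j<n}$. When $\Delta_n(x)\ne0$, there is a unique pair of polynomials with
$$\deg p_x<n,\quad \deg q_x\le n,\quad q_x(0)=1,\quad q_x\,\hat g\,\chi_x-p_x=O(s^{2n}).$$
The quotient $p_x/q_x$ is the Padé approximant of the linear response. We call it *stable* if $q_x$ has degree $n$ and all its roots have negative real part.

**Theorem 2.** *Consider any of the neurons above and any window.*

*(a) If $\Delta_{n+1}$ does not vanish identically on $K$, no $n$-variable equation has order $2n+1$.*

*(b) Suppose that $\Delta_n$ has no zero in $K$. An $n$-variable equation of order $2n$ exists if and only if the Padé approximant is stable at every $x\in K$. It can then be chosen so that*
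$$\nu-\tilde\nu=\epsilon^{2n}\,\frac{\Delta_{n+1}(u)}{\Delta_n(u)}\,u^{(2n)}+O(\epsilon^{2n+1}).\tag{14}$$

*Proof.* Order $k\ge1$ forces $c_j=\tilde c_j$ for all $j<k$; for $j=0$, differentiate $H(\bar\xi)=M$. By (8), the Hankel matrices of the $\tilde c_j$ have rank at most $n$. Since $\Delta_{n+1}$ involves only $c_0,\dots,c_{2n}$, this proves (a).

By (8) again, $\sum_j\tilde c_js^j$ has denominator $\det(1-sA^{-1})$ and a numerator of degree less than $n$. If the order is $2n$, uniqueness identifies these polynomials with $q_x$ and $p_x$. So the approximant is stable.

Conversely, suppose it is stable. Its coefficients are smooth by Cramer's rule. A common factor would give $c_0,\dots,c_{2n-2}$ a linear recurrence of order less than $n$, contradicting $\Delta_n\ne0$. The family is thus admissible, and Theorem 1 applies. Finally, $\Delta_{n+1}$ is affine in $c_{2n}$ with slope $\Delta_n$, and vanishes when $c_{2n}$ is replaced by $\tilde c_{2n}$. Hence $c_{2n}-\tilde c_{2n}=\Delta_{n+1}/\Delta_n$. ∎

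The proof also shows that, in case (b), the term displayed in (14) occurs in the error expansion of every $n$-variable equation of order $2n$.

### Scalar neurons

**Theorem 3.** *Consider a scalar neuron with non-affine $f$, and let $g=\delta_0$. For each $n\ge1$ there is a finite set $\mathcal E_n\subset\mathbb R$ such that, on every $K$ disjoint from $\mathcal E_n$, the best order of an $n$-variable equation is exactly $2n$. The set is empty if $f$ is a polynomial or is not $C^\infty$, in particular for the cubic and McKean functions.*

*Proof.* The generator $\mathcal L_x=\frac{\sigma^2}2\partial_v^2+(f+x)\partial_v$ is self-adjoint for the stationary density, which is proportional to $\exp\big(\frac2{\sigma^2}(xv+\int_0^vf)\big)$. Thus $\pi_x'=\frac2{\sigma^2}(v-M)\pi_x$. Switching off a small constant perturbation at time zero gives the fluctuation-dissipation relation
$$\int_t^\infty R_x=\frac2{\sigma^2}\operatorname{Cov}_{\pi_x}(v_0,v_t)=\int e^{-t/\tau}\omega_x(d\tau).$$
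The finite positive measure $\omega_x$ on $(0,\infty)$ comes from the spectral theorem, and has bounded support by (3). Therefore
$$\chi_x(s)=\int\frac{\omega_x(d\tau)}{1+s\tau}.$$
If the support has more than $n$ points, then $\Delta_n$ and $\Delta_{n+1}$ are positive Gram determinants. Gaussian quadrature then provides $n$ distinct positive nodes, with positive weights, that reproduce the first $2n$ moments of $\omega_x$. So the Padé approximant is stable [8].

By Theorem 2, it remains to study the inputs $x$ at which the support has at most $n$ points. For such an $x$, the function $v-M$ is a sum of at most $n$ eigenfunctions of $\mathcal L_x$. By their differential equation, these have two more continuous derivatives than $f$. Since $f+x=\mathcal L_xv$ is a combination of them, $f$ must be $C^\infty$. Moreover,
$$1,\ v,\ \mathcal L_xv,\ \dots,\ \mathcal L_x^nv\quad\text{are linearly dependent.}\tag{15}$$

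Suppose first that $1,v,f,\dots,f^{(n-1)}$ are independent. Choose $n+2$ points at which their values have non-zero determinant. Modulo constants, $\mathcal L_x^jv$ is a polynomial in $x$ with leading term $x^{j-1}f^{(j-1)}$. The determinant of the functions in (15) at these points is thus a non-zero polynomial in $x$. We take its zeros as $\mathcal E_n$.

Otherwise $f$ solves a linear differential equation with constant coefficients, so it is an exponential polynomial. If $f$ is a polynomial of degree $d\ge2$, then $\mathcal L_x^jv$ has degree $1+j(d-1)$. If not, let $\lambda\ne0$ be an exponent of maximal modulus in $f$. By induction, $\mathcal L_x^jv$ contains the exponent $j\lambda$ and none of larger modulus, because $(j+1)\lambda$ can only arise as $\lambda+j\lambda$. In both cases (15) fails for every $x$. ∎

### McKean, FitzHugh-Nagumo and Hodgkin-Huxley neurons

These neurons are not reversible, and their Padé approximants can be unstable. The time window in the definition of $\nu$ removes this obstacle.

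**Theorem 4.** *For each of the three neurons and every $\sigma>0$, the zeros of $M'$ are isolated. Let $K$ contain none of them, and let $n\ge1$. Let $g$ be either the uniform law on $[0,\theta]$, or a fixed window $g_0$ delayed by $\theta$. For all large enough $\theta$, the best order of an $n$-variable equation on $K$ is exactly $2n$.*

The second choice includes the Gaussian window of [4], read with a delay. The value of $\theta$ is fixed before $\epsilon$ tends to zero.

*Proof.* The function $M'$ is analytic by Lemma 1, and is not identically zero by Proposition 1 below. By (5), as $\theta\to\infty$, the ratio $c_j(x)/(\theta^jM'(x))$ converges uniformly on $K$. Its limit is the $j$-th Taylor coefficient of $(1-e^{-s})/s$ in the first case, and of $e^{-s}$ in the second.

The conditions $\Delta_n\ne0$, $\Delta_{n+1}\ne0$ and stability are open in $(c_0,\dots,c_{2n})$, and are unaffected by this rescaling. By Theorem 2, it suffices to check them for the two limits.

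We use the following classical facts [13, §IV.3–4]. The Padé approximants of $e^{-s}$ of types $(n-1,n)$ and $(n,n)$ are irreducible, with $n$ poles, all in $\{\operatorname{Re}s<0\}$. Their errors are of exact orders $s^{2n}$ and $s^{2n+1}$, respectively. (They are used in [14] to implement delays in spiking networks.)

If $p/q$ is the approximant of type $(n,n)$, then $((q-p)/s)/q$ is irreducible and approximates $(1-e^{-s})/s$ with an error of exact order $s^{2n}$. Each limit thus has a stable irreducible approximant of degree $n$, vanishing at infinity, with an error of exact order $s^{2n}$.

The $n\times n$ Hankel matrix is the product of the observability and controllability matrices of a minimal realization, so $\Delta_n\ne0$. Then $\Delta_{n+1}=(c_{2n}-\tilde c_{2n})\Delta_n\ne0$. ∎

### The linear part $L$

Where $M'(x)\ne0$, define the *lag* of the population by
$$T(x)=-\frac{\chi_x'(0)}{\chi_x(0)}=\frac{\int_0^\infty tR_x(t)\,dt}{\int_0^\infty R_x(t)\,dt}.$$
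The following is proved in Appendix B.

**Proposition 1.** *For every $\sigma>0$, we have $M'(x)>0$ eventually in each of the limits below, and:*

- *For Hodgkin-Huxley, $T(x)\to1/g_L$ as $x\to-\infty$, and $T(x)\to1/(g_L+g_K)$ as $x\to+\infty$.*
- *For FitzHugh-Nagumo, $(3x)^{2/3}\,T(x)\to1-1/(a^2\epsilon_w)<0$ as $x\to+\infty$.*
- *For McKean, $T(x)=-\frac92-\big(\frac{27}8+o(1)\big)\pi_x(|v|<1)$ as $x\to+\infty$, where the probability is positive and tends to zero.*

*In particular, $T$ is not constant for any of the three neurons.*

If $L$ is time-invariant and $\dot\nu=L(\nu)$ is exponentially stable, the solution of (1) is the convolution of $\tilde S(g*x)$ with a decaying kernel. We allow a larger class of models.

**Theorem 5.** *Take one of the three neurons, any $\sigma>0$, any $K$, and any windows $g$ and $g^\dagger$. Let $\tilde S\in C^1(K)$, and let $\kappa$ be a finite signed measure with $\int|t|\,|\kappa|(dt)<\infty$. Put $\tilde\nu=\kappa*\tilde S(g^\dagger*x)$. Then there is a profile for which*
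$$\liminf_{\epsilon\to0}\ \epsilon^{-1}\sup_t|\nu-\tilde\nu|>0.$$

*Proof.* Let $\kappa_0$ be the mass of $\kappa$, and denote first moments by a subscript $1$. At fixed $\epsilon t$, Lemma 1 and dominated convergence give
$$\nu=M(u)+\epsilon\big(\chi_u'(0)-g_1M'(u)\big)u'+O(\epsilon^2),$$
$$\tilde\nu=\kappa_0\tilde S(u)-\epsilon(\kappa_1+\kappa_0g_1^\dagger)\tilde S'(u)u'+o(\epsilon).$$
If the conclusion fails, the displayed terms agree for all profiles. Then $\kappa_0\tilde S=M$, and $\kappa_0\ne0$ because $M$ is analytic and non-constant. It follows that $\chi_x'(0)$ is a constant multiple of $M'(x)$ on $K$, and hence on $\mathbb R$ by analyticity. This contradicts Proposition 1. ∎

For comparison, on any interval where $M'\ne0$ and $T+g_1>0$, the single equation
$$\big(T(x)+g_1\big)\,\dot{\tilde\nu}=M(x)-\tilde\nu$$
has order two. This is the case $n=1$ of Theorem 2, and is a model with an adaptive time constant of the kind introduced in [5].

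### Networks

Consider several populations coupled by slow linear synapses:
$$x^\alpha=I^\alpha(\epsilon t)+\sum_\beta J_{\alpha\beta}\,y^\beta,\qquad \dot y^\beta=\epsilon(\nu^\beta-y^\beta),\qquad \nu^\beta=g*m^\beta.$$
Here $g$ is supported in $[0,\infty)$ and acts as a distribution of transmission delays. For $g=\delta_0$ this is the mean-field network of [4] with synaptic time constant $1/\epsilon$. Assume that $I$ is smooth and constant for negative times, and that the network is then at a stationary state.

**Corollary.** *Suppose that the solution of $y'=-y+M(I+Jy)$, with $M$ applied componentwise, keeps all inputs in the interior of $K$ until time $\tau_1$. Replacing each population by an equation of order $k\ge1$ changes $y$ and $\nu$ by $O(\epsilon^k)$, uniformly for $t\le\tau_1/\epsilon$.*

*Proof.* Insert the expansion of Lemma 1 in the synaptic equation, and solve it formally in slow time. The leading term $y_0$ solves the stated equation, and each later term $y_j$ solves a linear differential equation. The sum $y^{\rm app}=\sum_{j<k}\epsilon^jy_j$ has bounded derivatives in slow time, and its inputs lie in $K$ for small $\epsilon$. By causality, we may extend these inputs beyond $\tau_1$ to profiles.

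The true and reduced populations have the same expansion below weight $k$. So $y^{\rm app}$ solves both networks up to $O(\epsilon^k)$ in slow time. As long as the inputs remain in $K$ and the activities remain bounded, the inputs have Lipschitz constant $O(\epsilon)$ and (6) applies. Gronwall's lemma then places both solutions within $O(\epsilon^k)$ of $y^{\rm app}$, and (6) transfers this bound to the activities. For small $\epsilon$, these bounds keep the two conditions in force until $\tau_1$. ∎

## Discussion

Galtier and Touboul asked for a better linear part for Hodgkin-Huxley neurons. Theorem 5 shows that such a choice can improve the constant in the error, but not its order. A fixed filter imposes one lag, whereas the lag of this population tends to about $3.3$ ms and $0.03$ ms at the two ends of the input range, whatever the noise level.

Once the coefficients may depend on the input, the optimal order is governed by the linear response. In the settings of Theorems 3 and 4, each variable gains exactly two orders. The construction relies on the linearity of the synapses, which makes the input a single scalar and allows $n$ variables to encode $n$ of its derivatives. Conductance-based synapses supply two independent inputs, and are not covered.

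The window in Theorem 4 cannot simply be removed. By Proposition 1, the McKean and FitzHugh-Nagumo lags are negative at large inputs. For $g=\delta_0$, Theorem 2 then excludes any one-variable equation of order two. For short windows, the criterion of Theorem 2 has to be evaluated case by case.

The results are asymptotic. We have not estimated the threshold on $\theta$, and the error constants depend on $n$, $K$, $g$ and $\sigma$. At weak noise in a bistable range, where mixing is slow, the expansion should be useful only for very slow inputs.

## Appendix A: Mixing under a constant input

We verify (3) by the standard Lyapunov and minorization method [15]. See [16, 17] for closely related neuron models.

For all four models, direct computation with the generator $\mathcal L_x$ gives $\mathcal L_xV\le C-cV$. Also $\mathcal L_xV^2=2V\mathcal L_xV+4\sigma^2v^2\le CV^2$. This proves non-explosion and the first part of (3).

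By Harris' theorem [18], the second part follows if each sublevel set of $V$ is small. This means that, at some time, the laws issued from its points all dominate one non-zero measure.

The solution is a continuous function of $X_0$ and of the driving path $\omega(t)=xt+\sigma W_t$. Let $X^*=(0,Z^*)$, where $G(0,Z^*)=0$. We can choose $\omega$ to bring $v$ to zero in unit time and hold it there. Then $Z\to Z^*$, uniformly over compact sets of initial states. Since Wiener measure has full support, any neighborhood of $X^*$ is reached at a common time with probability bounded below on a given compact set.

It remains to minorize near $X^*$. For scalar neurons, this follows from Girsanov's comparison with Brownian motion killed outside an interval.

For the other neurons, the path $\omega^*(t)=-F(X^*)t$ keeps the state at $X^*$. The map $(X_0,\omega)\mapsto X_1$ is $C^1$ near $(X^*,\omega^*)$. The linearized system is controllable, because $\partial_ZG(X^*)$ is diagonal with distinct entries and no component of $\partial_vG(X^*)$ vanishes. So the derivative in $\omega$ is bijective on some finite-dimensional space of smooth paths.

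Split the Gaussian path into its component in that space and an independent remainder. The first has a positive continuous density. The second is close to the corresponding component of $\omega^*$ with positive probability. Apply the inverse function theorem, with $X_0$ and the remainder as parameters. It shows that the law of $X_1$ dominates a multiple of Lebesgue measure near $X^*$, uniformly for $X_0$ near $X^*$. ∎

## Appendix B: The lag at large inputs

We prove Proposition 1. Let $(\phi_t,\psi_t)$ be the derivative of $(v_t,Z_t)$ with respect to $v_0$. A perturbation of the input forces the first component of the variational equation, so
$$R_x(t)=\mathbb E_{\pi_x}\phi_t.$$
Differentiation under the expectation is justified as follows. For the planar models, $|\phi_t|\le e^t$, and the McKean voltage spends zero time at the corners of $f$. For Hodgkin-Huxley, $|\phi_t|\le\exp(Ct(1+\sup_{[0,t]}|v|))$, and the supremum is dominated by a variable with Gaussian tails, uniformly under bounded perturbations of the input. These bounds come from the computations below.

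### A formula for the planar models

The norm $(\phi^2+\psi^2/\epsilon_w)^{1/2}$ grows at rate at most $\max(f'(v),-a\epsilon_w)$. If $\ell_t$ is the time spent in $\{|v|\le2\}$ before $t$, then
$$|\phi_t|\le\exp(-a\epsilon_wt+2\ell_t).\tag{16}$$
Write $f'(v_t)=-\mu+h_t$, for a constant $\mu>0$ chosen below. Apply Duhamel's formula on both sides of the variational flow, and use stationarity. This gives
$$\chi_x=\chi_*(1+\chi_*\Sigma),$$
where
$$\chi_*(s)=\Big(s+\mu+\frac{\epsilon_w}{s+a\epsilon_w}\Big)^{-1},\qquad \Sigma(s)=\mathbb Eh_0+\int_0^\infty e^{-st}\,\mathbb E[h_0\phi_th_t]\,dt.$$
The estimates below show that the integral converges near $s=0$ when $x$ is large. Consequently,
$$T(x)=\frac{1-1/(a^2\epsilon_w)}{\mu+1/a}-\frac{(\chi_*\Sigma)'(0)}{1+\chi_*(0)\Sigma(0)}.\tag{17}$$

### The McKean neuron

Take $\mu=1$, so that $h_t=\frac32\mathbf 1_{|v_t|<1}$. Variation of constants gives
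$$v_t=\tfrac12(x-b)+A_1e^{-\lambda_1t}+A_2e^{-\lambda_2t}+e_t.$$
Here $\lambda_1\ne\lambda_2$ are the roots of $\lambda^2-1.1\lambda+0.2$, and $A_1,A_2$ depend on $x$ and $X_0$. The remainder $|e_t|$ is bounded by a constant plus the modulus of a fixed Gaussian process.

The first three terms form an element of a fixed three-dimensional space of analytic functions, and its norm tends to infinity with $x$. On the unit sphere of that space, the time spent in $[-\delta,\delta]$ before a fixed time tends uniformly to zero with $\delta$, by compactness. Hence $\ell_t\to0$ in probability as $x\to\infty$, uniformly in $X_0$.

In particular, $\sup_X\mathbb E_Xe^{4\ell_1}\le e^{\epsilon_w}$ for large $x$. The Markov property and (16) give $\sup_X\mathbb E_X\phi_t^2\le Ce^{-\epsilon_wt}$. By Cauchy-Schwarz,
$$\sup_X\int_0^\infty(1+t)\,\mathbb E_X|\phi_th_t|\,dt\to0.$$
Put $p=\pi_x(|v|<1)$. It is positive by Appendix A, and $p\le\sup_X\mathbb E_X\ell_1\to0$. Conditioning on $X_0$ gives $\Sigma(0)=\frac32p+o(p)$ and $\Sigma'(0)=o(p)$. Since $\chi_*(0)=\frac12$ and $\chi_*'(0)=\frac94$, the claim follows from (17).

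### The FitzHugh-Nagumo neuron

Let $(v_*,w_*)$ be the noiseless equilibrium, and put $\lambda=v_*^2\sim(3x)^{2/3}$. Write $y=v-v_*$ and $\eta=w-w_*$. Take $\mu=\lambda-1$, so that $h=-2v_*y-y^2$. For large $x$,
$$y\,\big(f(v)-f(v_*)\big)\le(1-\lambda/4)\,y^2\le-\lambda y^2/5.$$
Set $E=y^2+\eta^2/\epsilon_w$ and $\beta=a\epsilon_w/\sigma^2$. Then, for large $x$,
$$\mathcal L_xe^{\beta E}\le\beta\big(\sigma^2-\lambda y^2/5-2a\eta^2\big)e^{\beta E}.$$
It follows that $\pi_x(e^{\beta E})\le C$ uniformly in $x$, and that
$$\exp\Big(\beta E_t-a\epsilon_wt+\frac{\beta\lambda}5\int_0^ty^2\Big)$$
is a supermartingale. On $\{|v|\le2\}$ we have $\beta\lambda y^2/5\ge4$ for large $x$. So $\mathbb Ee^{4\ell_t}\le Ce^{a\epsilon_wt}$, and (16) gives $\mathbb E\phi_t^2\le Ce^{-a\epsilon_wt}$.

Fix $t>0$. The maximal inequality shows that $|y|\le v_*/2$ on $[0,t]$ with probability tending to one. On this event $\psi$ is bounded and $f'(v)\le1-\lambda/4$. The equation $\dot\phi=f'(v)\phi-\psi$ then gives $\phi_t\to0$. As $|\phi_t|\le e^t$, the convergence holds in $L^2$.

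The equation for $w$ gives $\|\eta\|_4\le\|y\|_4/a$ in the stationary state. The identity $\pi_x(\mathcal L_xy^4)=0$ therefore yields
$$\Big(\frac{4\lambda}5-\frac4a\Big)\|y\|_4^4\le6\sigma^2\|y\|_4^2.$$
Thus $\|y\|_4=O(\lambda^{-1/2})$. Together with the exponential moment, this shows $\|h\|_4=O(1)$.

Since $|\mathbb E[h_0\phi_th_t]|\le\|h\|_4^2\|\phi_t\|_2$, dominated convergence gives $\Sigma(0)=O(1)$ and $\Sigma'(0)=o(1)$. Also $\chi_*(0)\sim1/\lambda$ and $\chi_*'(0)=O(\lambda^{-2})$. So $M'(x)\sim1/\lambda$, and the last term of (17) is $o(1/\lambda)$. This proves the claim.

### The Hodgkin-Huxley neuron

Let $\Lambda=|x|\to\infty$. Put $g_\infty=g_L$ if $x<0$, and $g_\infty=g_L+g_K$ if $x>0$. The total conductance $\Gamma_t=-\partial_vF$ lies between $g_L$ and $\bar g=g_L+g_K+g_{Na}$.

For the stationary process, set
$$\vartheta_t=\int_{-\infty}^te^{-\int_{t'}^t\Gamma}\,dt'\in[1/\bar g,\,1/g_L],\qquad B_j=\sup_{t\in[j,j+1]}|v_t-x\vartheta_t|.$$
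Solve the voltage equation by variation of constants, and integrate the noise by parts on each unit interval. This gives
$$B_j\le C\sum_{i\le j}e^{-g_L(j-i)}\Big(1+\sup_{t\in[i,i+1]}|W_t-W_i|\Big).$$
The suprema are independent and have Gaussian tails. By Cauchy-Schwarz, for all small $\beta\ge0$ and every finite set $\mathcal I$ of integers,
$$\mathbb E\exp\Big(\beta\sum_{j\in\mathcal I}B_j^2\Big)\le e^{C\beta|\mathcal I|},\tag{18}$$
uniformly in $x$.

The variational equation is
$$\dot\phi=-\Gamma\phi+\sum_ib_i\psi_i,\qquad \dot\psi_i=-\gamma_i\psi_i+k_i\phi,$$
with
$$|b_i|\le C(1+|v|),\qquad |k_i|\le C_1\big(\alpha_i(1-Z_i)+\beta_iZ_i\big)\le C_1\gamma_i.$$
Let $\ell=\lceil\sqrt\Lambda\,\rceil$. Call the interval $[j,j+1]$ *good* if $B_i\le\Lambda/(2\bar g)$ for $j-\ell\le i\le j$, and *bad* otherwise.

If the interval is good, then throughout $[j-\ell,j+1]$ the voltage has the sign of $x$ and satisfies $c\Lambda\le|v|\le C\Lambda$. On $[j,j+1]$, both $Z_i$ and $\alpha_i/\gamma_i$ are therefore within $Ce^{-c\sqrt\Lambda}$ of their common limit, $0$ or $1$. Hence
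$$\Gamma=g_\infty+o(1),\qquad |k_i|\le C\gamma_ie^{-c\sqrt\Lambda}.$$
The norm $\|(\phi,\psi)\|=\max(|\phi|,\Lambda^2\max_i|\psi_i|)$ thus decays at a rate $c>0$ independent of $\Lambda$.

On any interval, the norm $\max(|\phi|,\max_i|\psi_i|/C_1)$ grows at rate at most $C(1+|v|)$. Changing norms costs a factor $C\Lambda^2$. So a bad interval multiplies $\|(\phi,\psi)\|$ by at most $e^{C(\Lambda+B_j)}$.

Assign each bad $j$ to an index $i\in[j-\ell,j]$ maximizing $B_i$. Then $\Lambda+B_j\le CB_i^2/\Lambda$, and each $i$ is used at most $\ell+1$ times. It follows that
$$|\phi_t|\le\exp\Big(-ct+C\Lambda^{-1/2}\sum_{-\ell\le i\le t}B_i^2\Big).$$
By (18), $\mathbb E\phi_t^2\le Ce^{-ct}$, uniformly for large $\Lambda$.

For fixed $t$, (18) also shows that all the intervals meeting $[0,t]$ are good with probability tending to one. On that event, $\sum_ib_i\psi_i=O(1/\Lambda)$, so $\phi_t\to e^{-g_\infty t}$. The second-moment bound lets us pass to the limit:
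$$\int_0^\infty R_x(t)\,dt\to\frac1{g_\infty},\qquad \int_0^\infty tR_x(t)\,dt\to\frac1{g_\infty^2}.$$
Hence $M'(x)>0$ eventually, and $T(x)\to1/g_\infty$. ∎
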